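# Statistical and computational limits for identifying linear components in varying index coefficient quantile regression with Gaussian index covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Lv proposed a penalized method for deciding which components of a varying index coefficient quantile model are linear. We determine how small a nonlinearity can be identified. We assume isotropic Gaussian index covariates, $r$-smooth links, $s$-sparse loadings in $\mathbb R^p$ with $s\log(np)\le n^{2/5}$, locally Lipschitz error densities, and a density-weighted Gram matrix that does not depend on the index covariates. We find the minimax separation rate, up to constants, for every slope $a\in[0,1]$ of the tested link. The other components do not affect it. They do affect polynomial-time methods. Suppose that the loadings are dense, that every link is within $\eta$ of a linear function, and that $p,a,\eta$ are powers of $n$. If continuous learning with errors is hard, the best polynomial-time rate for an interaction component is
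$$n^{-2r/(4r+1)}+\eta^2+\{(\sqrt{p/n}+\eta^2)/a\}^r,$$
up to arbitrarily small powers of $n$, whenever this quantity is below $\eta$. The terms containing $\eta^2$ arise because a component that is hard to learn can conceal both the curvature and the direction of another.

## 1. Introduction

The varying index coefficient model (VICM) of Ma and Song [16] describes nonlinear interactions by giving each regression coefficient its own single index. Li and Lv [14] studied its quantile version
$$Y=\sum_{j=1}^d m_j(Z^T\beta_j)X_j+\varepsilon,\qquad P(\varepsilon\le0\mid X,Z)=\tau, \tag{1.1}$$
where $X_1=1$, $Z\in\mathbb R^p$, $\|\beta_j\|=1$ and $\beta_{j1}>0$. They allowed $p^3=o(n)$ and identified the linear links by penalizing $\|\ddot m_j\|_2$. Their Theorems 4.1 and 4.2 concern fixed links and a penalty level above the estimation rate $n^{-r/(2r+1)}$. These theorems leave open how small a nonlinearity can be identified, and whether the answer for one component depends on the others.

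We measure the nonlinearity and the slope of a link by
$$N(m)=\min_{b_0,b_1}\|m(u)-b_0-b_1u\|_{L_2[0,1]},\qquad a(m)=|E\dot m(U)|,\quad U\sim N(0,1).$$
Linear functions include constants. Throughout, $d$ is fixed, $Z\sim N(0,I_p)$, the links have $r\ge2$ bounded derivatives, and the loadings are $s$-sparse with $s\log(np)\le n^{2/5}$. This covers the dimensions in [14] even when $s=p$. The conditional error density $f$ is positive and Lipschitz near zero, and no moments are needed. Unlike [14], we assume that $E\{f(0\mid X,Z)XX^T\mid Z\}$ is constant. This holds, for example, if $(X,\varepsilon)$ is independent of $Z$.

Our first result is the minimax rate for links of slope at least $a$. With $H_0=s\log(ep/s)$, it is, up to powers of $\log n$,
$$n^{-\frac{2r}{4r+1}}+\min\Big\{\Big(\frac{H_0}{na^2}\Big)^{r/2},\ \Big(\frac{\sqrt{H_0}}n\Big)^{\frac{2r}{4r+1}}+\sqrt{\frac{H_0}n}\Big\}.$$
Theorems 2.1 and 2.2 also determine the logarithms. The rate is the same whether the other components are known or unknown.

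Our second result is the polynomial-time rate in the abstract. It holds for dense loadings and nearly linear links, and its lower bound assumes a standard cryptographic hypothesis. In particular, a nuisance link of amplitude $\eta$ can prevent efficient identification of nonlinearities polynomially smaller than $\eta^2$ in another component. This happens even if that component has a known index and a randomized covariate $X_l$.

The univariate rate $n^{-2r/(4r+1)}$ and the method of random signs are due to Ingster [12]. Horowitz and Spokoiny [11] gave rate-optimal linearity tests for median regression in fixed dimension. Tests along estimated directions were developed in [9, 19, 6], tests that search over directions in [13], and a likelihood ratio test for the mean VICM in [16]. The cost of searching many nonparametric channels appears in Gayraud and Ingster [8]. Lin, Zhao and Liu [15] found detection boundaries for sparse single-index models in terms of the inverse regression curve. Sawaya, Uematsu and Imaizumi [17] used the fact that an estimated index blurs the link as Gaussian measurement error would. To our knowledge, the dependence of the minimax rate on the slope has not been determined.

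On the computational side, the closest work is Song, Zadik and Bruna [18], who showed that a noisy periodic single-index function is hard to learn. We use their idea of a cosine link and show how quantile errors transfer its hardness to other components. Second-order nuisance errors are familiar from debiased estimation [5], and are unavoidable in certain structure-agnostic problems [1]. Here the nuisance is statistically learnable, so the obstruction is purely computational.

Section 2 gives the minimax theory and Section 3 the polynomial-time theory. Section 4 compares the rates, and Section 5 concludes. Conditions and proofs are in the Appendix.

## 2. Minimax identification of linear components in VICM

We observe $n$ independent copies of $(X,Z,Y)$ and fix a component $l$. The risk of a test $\phi$ is
$$\mathcal R(\phi;a,\rho)=\sup_{m_l\text{ linear}}E\phi+\sup_{N(m_l)\ge\rho,\ a(m_l)\ge a}E(1-\phi).$$
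Both suprema range over models satisfying (C1)–(C4) in the Appendix, and an empty supremum is zero. For $H\ge1$ and $\delta\in[0,1]$, put
$$\varrho(H)=\max\{(\sqrt H/n)^{2r/(4r+1)},\sqrt{H/n}\},\qquad J(H)=\varrho(H)^{-1/r},$$
$$H_\delta=H_0+s\log\{1+\delta J(H_0)\}.$$

### 2.1. Identification procedures

Split the sample into five parts of size $\lfloor n/5\rfloor$, and write $\mathbb P_i$ for the average over part $i$. The procedure uses $s$, $r$, the constant $L$ in the conditions, and two tuning constants $K_0,K_1$.

*Step 0.* Let $\mathcal F$ be a smallest $n^{-3/10}$-net, in $L_2$, of the functions $m(Z^T\beta)$ allowed by (C1) and (C2). Let $\tilde Q=\sum_j\tilde F_j(Z)X_j$ minimize the average check loss on part 1 over $\tilde F_j\in\mathcal F$. Write $\tilde F_l(z)=\tilde\theta^Tz+\tilde G(z)$, where $\|\tilde\theta\|\le L$ and $|\tilde G|\le L$.

*Step 1.* With $h=n^{-2/7}$, define
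$$\hat\Gamma=(2h)^{-1}\mathbb P_2\{I(-h<Y-\tilde Q\le h)XX^T\},$$
$$S=\tilde G(Z)+e_l^T\hat\Gamma^{-1}X\{\tau-I(Y\le\tilde Q)\}.$$
A generalized inverse is used if necessary.

*Step 2.* Obtain $\hat\theta$ by keeping the $s$ entries of $\tilde\theta+\mathbb P_3(SZ)$ that are largest in absolute value. Set
$$\hat\beta=\hat\theta/\|\hat\theta\|,\qquad\hat\delta=\min\{1,K_0\sqrt{H_0/n}/\|\hat\theta\|\},\qquad\hat H=H_{\hat\delta},$$
with $\hat\beta=e_1$ and $\hat\delta=1$ if $\hat\theta=0$. Let $\mathcal G$ be a maximal $1/J(\hat H)$-separated subset of
$$\mathcal C=\{\gamma:\|\gamma\|=1,\ \|\gamma\|_0\le s,\ 1-(\gamma^T\hat\beta)^2\le\hat\delta^2\}.$$

*Step 3.* In the complex space $L_2[-J,J]$ with variable $\omega$, let $\Pi$ project onto the orthogonal complement of $e^{-\omega^2/2}$ and $\omega e^{-\omega^2/2}$. Put
$$T(\gamma,J)=\mathrm{Re}\,\big\langle\Pi\,\mathbb P_4(Se^{i\omega Z^T\gamma}),\ \Pi\,\mathbb P_5(Se^{i\omega Z^T\gamma})\big\rangle,$$
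a Fourier version of Zheng's statistic [20]. Declare $m_l$ nonlinear if
$$T(\hat\beta,J(1))>K_1\varrho(1)^2\quad\text{or}\quad\max_{\gamma\in\mathcal G}T(\gamma,J(\hat H))>K_1\varrho(\hat H)^2.$$
Call this test $\phi^*$. It does not use $a$.

### 2.2. Theoretical properties

For $a\in[0,1]$, let
$$\delta=\min\{1,\sqrt{H_0/n}/a\},\qquad x=\delta^2J(1)^2,\qquad y=1+x/\log(e+x),$$
and define
$$\rho^*(a)=\min\{\varrho(1)y^{r/2},\ \varrho(H_\delta)\}. \tag{2.1}$$

**Theorem 2.1.** *Under (C1)–(C4), for every $\alpha\in(0,1)$ there is $c>0$ such that, for all large $n$, all $a\in[0,1]$ and all tests $\phi$,*
$$\mathcal R(\phi;a,c\rho^*(a))\ge1-\alpha.$$
*This remains true if the errors are Gaussian and independent of the covariates, the other links vanish, and $m_l$ is uniformly within $2^{-r}\rho^*(a)$ of a linear function.*

**Theorem 2.2.** *Under (C1)–(C4), for every $\alpha\in(0,1)$ there are $K_0,K_1,K$ such that, for all large $n$ and all $a\in[0,1]$,*
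$$\mathcal R(\phi^*;a,K\rho^*(a))\le\alpha.$$

**Remark 2.1.** The univariate rate is attainable exactly when $x$ is bounded, that is, when $a^2\gtrsim H_0n^{-(4r-3)/(4r+1)}$. Identification is then possible polynomially below the penalty level of [14]. At $a=0$ the rate is $\varrho(s\log(np))$. This is slower than $n^{-r/(2r+1)}$ once $s\log(np)\gg n^{1/(2r+1)}$. The whole linear structure is obtained by applying $\phi^*$ to each of the $d$ components.

**Remark 2.2.** Suppose nonlinearity is measured by $\|\ddot m_l\|_{L_2[0,1]}$, as in [14]. For $r\ge3$ the rate becomes $\rho^*(a)^{1-2/r}$, and for $r=2$ it does not tend to zero. The lower bound follows from Lemma 4 and the proof of Theorem 2.1. The upper bound follows from the Gagliardo–Nirenberg inequality on $[0,1]$,
$$\|\ddot g\|_2\le C(\|g\|_2^{1-2/r}\|g^{(r)}\|_2^{2/r}+\|g\|_2),$$
applied to $m_l$ minus its best linear approximation.

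## 3. Identification in polynomial time

Steps 0 and 3 involve exhaustive searches. We now determine the cost of avoiding them. In this section
$$s=p=\lfloor n^{\nu_1}\rfloor,\qquad a=n^{-\nu_2},\qquad\eta=n^{-\nu_3}, \tag{3.1}$$
with fixed exponents $0<\nu_1<2/5$, $\nu_2\ge0$ and $0<\nu_3\le2r/(4r+1)$. Let $\mathcal R_\eta$ be the risk restricted to models in which every link is uniformly within $\eta$ of a linear function. In these models $N(m_l)\le\eta$. Define
$$\rho^\sharp=\max\big\{\varrho(1),\ \eta^2,\ (\sqrt{p/n}/a)^r,\ (\eta^2/a)^r\big\}.$$

**Theorem 3.1.** *Under (C1)–(C4) and (3.1), there is a polynomial-time test $\phi$ with $\mathcal R_\eta(\phi;a,\rho^\sharp\log^{5r+1}n)\to0$.*

The lower bound assumes the hardness of continuous learning with errors. As usual for this problem, algorithms may use real arithmetic and Gaussian and uniform random numbers.

**(H)** Fix an integer $M\ge1$ and let $n=k^M$. Consider $n$ pairs $(W_i^0,\Theta_i)$, with $W_i^0\sim N(0,I_k)$ independent. In the *planted* case, $\Theta_i=kw^TW_i^0+N(0,n^{-4})\bmod2\pi$, with independent noises and one uniformly random unit vector $w$. In the *uniform* case, the $\Theta_i$ are uniform and independent of everything else. For every randomized polynomial-time algorithm, the difference between its acceptance probabilities in the two cases tends to zero as $k\to\infty$.

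This hypothesis is supported by reductions from worst-case lattice problems [4] and from learning with errors [10].

**Theorem 3.2.** *Assume (C1)–(C4), (3.1) and (H), and let $2\le l\le d$. For every $\kappa>0$ and every randomized polynomial-time test $\phi$,*
$$\limsup_{n\to\infty}\mathcal R_\eta\big(\phi;a,n^{-\kappa}\min\{\rho^\sharp,\eta\}\big)\ge1.$$

**Remark 3.1.** In the models used to prove Theorem 3.2, $X$ is independent of $Z$. Under this design, a mean regression model satisfies
$$E\{Ye_l^T(EXX^T)^{-1}X\mid Z\}=m_l(Z^T\beta_l),$$
so the other components can be removed without being learned. In quantile regression, Lemma 6 shows that an unlearned component of amplitude $\eta$ can conceal any quantile shift smaller than a constant times $\eta^2$. Concealing the nonlinearity itself gives the term $\eta^2$, even when $\beta_l$ is known. Concealing a rotation of $\beta_l$ gives the term $(\eta^2/a)^r$.

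## 4. Illustration of the rates

The table takes $r=2$ and $s=p=n^{1/4}$, a dimension allowed in [14]. It omits subpolynomial factors, and its last column assumes (H).

| $a$ | $\eta$ | Minimax rate | Polynomial-time rate |
|---|---|---|---|
| $1$ | $n^{-1/4}$ | $n^{-4/9}$ | $n^{-4/9}$ |
| $n^{-1/6}$ | $n^{-1/4}$ | $n^{-5/12}$ | $n^{-5/12}$ |
| $n^{-1/5}$ | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-7/20}$ |
| $1$ | $n^{-1/10}$ | $n^{-4/9}$ | $n^{-1/5}$ |
| $n^{-1/8}$ | $n^{-1/10}$ | $n^{-4/9}$ | $n^{-3/20}$ |

The gap in the third row comes from the search for the tested index. The gaps in the last two rows are caused by another component.

## 5. Concluding remarks

Under our conditions, the statistical difficulty of identifying a linear component depends on its own slope and not on the other links. Under (H), the computational difficulty also depends on the other links. The lower bounds extend to every larger model. The upper bounds use the Gaussian design and (C4), and we do not know the exact rates without them. Our results do not contradict those of [14], because our least favorable links change with $n$.

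## Appendix: Regularity conditions and proofs of lemmas and theorems

Fix $\tau\in(0,1)$, integers $d\ge1$ and $r\ge2$, and a constant $L$ that is sufficiently large in terms of $\tau$ and $d$.

**(C1)** $Z\sim N(0,I_p)$. Each $\beta_j$ is a unit vector with $\beta_{j1}>0$ and $\|\beta_j\|_0\le s$. Also $2\le s\le p$ and $s\log(np)\le n^{2/5}$.

**(C2)** $m_j(u)=\lambda_ju+g_j(u)$, where $|\lambda_j|\le L$, $g_j\in C^r(\mathbb R)$ and $\max_{0\le i\le r}\|g_j^{(i)}\|_\infty\le L$.

**(C3)** On $[-1/L,1/L]$, the error has a conditional density $f(\cdot\mid X,Z)$ that is bounded by $L$ and $L$-Lipschitz, with $f(0\mid X,Z)\ge1/L$.

**(C4)** $\|X\|\le L$, and $\Gamma=E\{f(0\mid X,Z)XX^T\mid Z\}$ is nonrandom with smallest eigenvalue at least $1/L$.

Constants $c,C$ depend only on $\tau,d,r,L$ unless stated otherwise, and limits are uniform over the models. Write $F_j(Z)=m_j(Z^T\beta_j)$, $W=(Z_2,\dots,Z_p)^T$, and $\varphi$ for the standard normal density. The definitions give
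$$\min\{n\varrho(H)^2,\ n^2\varrho(H)^{4+1/r}\}=H,\qquad\varrho(H')\le\varrho(H)\sqrt{H'/H}\quad(H'\ge H), \tag{A.1}$$
$$H_\delta\le Cn^{2/5},\qquad\varrho(H_\delta)\le Cn^{-3/10},\qquad J(H)\le J(1)\le n^{2/9}. \tag{A.2}$$

We use three standard inequalities.

- *Bernstein.* If $E|\xi|^j\le j!\,vb^{j-2}/2$ for all $j\ge2$, an average of $n$ copies is within $\sqrt{2vt/n}+bt/n$ of $E\xi$ with probability at least $1-2e^{-t}$.
- *Bousquet [2].* Let $\bar\xi$ average $n$ independent copies of a centered vector $\xi$ in a separable Hilbert space. If $\|\xi\|\le b$ and $E\langle\xi,g\rangle^2\le v\|g\|^2$ for all $g$, then $\|\bar\xi\|\le2E\|\bar\xi\|+\sqrt{2vt/n}+2bt/n$ with probability at least $1-e^{-t}$.
- *Gaussian matrices [7].* A standard Gaussian matrix with $n$ rows and at most $n$ columns has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.

### Technical lemmas

**Lemma 1.** *Let $\mathcal F$ consist of at most $\exp(Cn^{2/5})$ functions $\theta^Tz+G(z)$ with $\|\theta\|,|G|\le L$. Suppose each $F_j$ is within $\epsilon_n\ge n^{-3/10}$ of $\mathcal F$ in $L_2$. Let $\tilde Q$ minimize the average check loss up to $1/n$. Suppose $n^{-2/7}\le h\to0$ and $\epsilon_n\log n=o(h)$. Put $D=(\tilde F_j-F_j)_{j\le d}$. With probability tending to one, $|S|\le C$ and*
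$$E\|D(Z)\|^2\le h^2,\qquad E(S\mid Z)=F_l(Z)-\tilde\theta^TZ+R(Z),\qquad|R|\le C(h^2+\|D\|^2).$$
*The expectations are over a new observation.*

*Proof.* Let $\Psi$ be the conditional distribution function of $\varepsilon$. By (C3), for all real $t$,
$$|\Psi(t)-\tau-f(0\mid X,Z)t|\le Ct^2,\qquad c\min(|t|,1)\le|\Psi(t)-\tau|\le C|t|. \tag{A.3}$$
Let $\Delta$ be a candidate minus the true quantile function, and let $\ell_\Delta$ be the difference of their check losses. Then $|\ell_\Delta|\le|\Delta|$ and $E(\ell_\Delta\mid X,Z)=\int_0^\Delta\{\Psi(t)-\tau\}dt$. The variables $\Delta$ are uniformly sub-Gaussian, so $E|\Delta|^jI(|\Delta|>\log n)\le C^jj!/n$. Hence, for $j\ge2$,
$$\frac{c(\|\Delta\|_2^2-C/n)}{\log n}\le E\ell_\Delta\le C\|\Delta\|_2^2,\qquad E|\ell_\Delta|^j\le(\log n)^{j-2}\|\Delta\|_2^2+\frac{C^jj!}n.$$
Bernstein's inequality and a union bound give, with probability tending to one,
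$$|(\mathbb P_1-E)\ell_\Delta|\le C(\epsilon_n\|\Delta\|_2+\epsilon_n^2\log n)$$
for all candidates. Comparing $\tilde Q$ with the closest candidate shows that its error $\Delta=X^TD$ satisfies $\|\Delta\|_2\le C\epsilon_n\log n=o(h)$. Since $E(XX^T\mid Z)\succeq L^{-2}I$, the bound on $D$ follows.

By (A.3), $\hat\Gamma$ has bias at most $C(\|\Delta\|_2^2+h^2)/h\le Ch$. Its entries have variance at most $C/(nh)=o(h^2)$. Thus $\|\hat\Gamma-\Gamma\|\le Ch$ with probability tending to one, and then $|S|\le C$. Finally, (A.3) and (C4) give
$$E(S\mid Z)=\tilde G-e_l^T\hat\Gamma^{-1}\Gamma D+O(\|D\|^2),$$
and $\tilde G-D_l=F_l-\tilde\theta^TZ$. ∎

Lemmas 2 and 3 are conditional on parts 1 and 2, on the event of Lemma 1.

**Lemma 2.** *Let $\theta=E\dot m_l(U)\,\beta_l$. For every $\alpha>0$ there is $K_0\ge1$ such that, with probability at least $1-\alpha$,*
$$\|\hat\theta-\theta\|\le\tfrac12K_0\sqrt{H_0/n}+2\|E(RZ)\|.$$

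*Proof.* Gaussian integration by parts shows that $\bar\theta=\tilde\theta+\mathbb P_3(SZ)$ has mean $\theta+E(RZ)$. On the union $I$ of the supports of $\theta$ and $\hat\theta$, the vector $\hat\theta$ is a best $s$-sparse approximation of $\bar\theta_I$. Therefore $\|\hat\theta-\theta\|\le2\|(\bar\theta-\theta)_I\|$. For unit $\gamma$, the variables $SZ^T\gamma$ are uniformly sub-Gaussian. Take a union bound over $1/2$-nets of the unit spheres on all supports of size $\min(2s,p)$. These nets contain at most $e^{CH_0}$ points in total. ∎

**Lemma 3.** *Fix a unit vector $\gamma$ and $J\ge2$. Put $V=Z^T\gamma$, $\sigma^2=1-(\gamma^T\beta_l)^2$, $\mu=\Pi E(Se^{i\omega V})$ and $\mu_0=\Pi E(F_le^{i\omega V})$.*

*(i) $\|\mu-\mu_0\|\le C\min\{\sqrt J\,E|R|,\ \|R\|_2\}$.*

*(ii) If $m_l$ is linear, then $\mu_0=0$. For any $m_l$, if $\sigma^2\le1/2$ and $2\le J'\le J$, then*
$$\|\mu_0\|^2\ge e^{-\sigma^2J'^2}\{N(m_l)^2/e-CJ'^{-2r}\}.$$

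*(iii) If $1\le t\le n/J$, then with probability at least $1-5e^{-t}$,*
$$\big|T(\gamma,J)-\|\mu\|^2\big|\le\tfrac12\|\mu\|^2+C(\sqrt{Jt}+t)/n.$$

*Proof.* For every $b_0$ and $b$, we have $E\{(b_0+b^TZ)e^{i\omega V}\}=(b_0+i\omega b^T\gamma)e^{-\omega^2/2}$, which $\Pi$ annihilates. This gives the first claim of (ii), and also $\mu-\mu_0=\Pi E(Re^{i\omega V})$. Moreover, using Plancherel's theorem for the second relation,
$$\|e^{i\omega V}\|^2=2J,\qquad E|\langle e^{i\omega V},g\rangle|^2\le\sqrt{2\pi}\,\|g\|^2. \tag{A.4}$$
These imply (i).

For (ii), let $\vartheta=\gamma^T\beta_l$. For a complex linear function $\ell$, let $G_\ell=(m_l-\ell)\varphi$, with Fourier transform $\hat G_\ell$. As $\ell$ varies, $E\{\ell(Z^T\beta_l)e^{i\omega V}\}$ fills the kernel of $\Pi$. Since $1/2\le|\vartheta|\le1$,
$$\|\mu_0\|^2=\min_\ell\int_{-J}^J|\hat G_\ell(\vartheta\omega)|^2e^{-\sigma^2\omega^2}d\omega\ge e^{-\sigma^2J'^2}\min_\ell\int_{|\omega|\le J'/2}|\hat G_\ell|^2.$$
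Let $\ell$ attain the last minimum. Comparison with $\ell=0$ bounds the norm of $\widehat{\ell\varphi}$ on $[-1,1]$, so the coefficients of $\ell$ are bounded. Hence $\|G_\ell^{(r)}\|_2\le C$ and $\int_{|\omega|>J'/2}|\hat G_\ell|^2\le CJ'^{-2r}$. The integral over the whole line is at least $2\pi\varphi(1)^2N(m_l)^2=N(m_l)^2/e$.

For (iii), write the two projected averages in $T$ as $\mu+\xi_4$ and $\mu+\xi_5$. Then
$$T-\|\mu\|^2=\mathrm{Re}\langle\xi_4,\mu+\xi_5\rangle+\mathrm{Re}\langle\mu,\xi_5\rangle.$$
By (A.4) and Bernstein's inequality, $|\mathrm{Re}\langle\xi_i,g\rangle|\le C\|g\|\sqrt{t/n}$ with probability at least $1-2e^{-t}$, for each $g$ independent of $\xi_i$. Bousquet's inequality gives $\|\xi_5\|\le C\sqrt{(J+t)/n}$ with probability at least $1-e^{-t}$. The difference is therefore at most $C\sqrt{t/n}\{\|\mu\|+\sqrt{(J+t)/n}\}$, which proves (iii). ∎

**Lemma 4.** *There are a real Schwartz function $\psi$ and $c_0\in(0,1]$ with the following properties. For an integer $J\ge1$, $A=c_0J^{-r}$ and $\zeta\in\{\pm1\}^J$, put $g_\zeta(u)=A\sum_{j=0}^{J-1}\zeta_j\psi(Ju-j)$. Then, for $0\le i\le r$ and $\sigma\ge0$,*
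$$\|g_\zeta^{(i)}\|_\infty\le J^{i-r},\qquad N(g_\zeta)\ge cA,\qquad\|\ddot g_\zeta\|_{L_2[0,1]}\ge cAJ^2,$$
$$\sup_u|Eg_\zeta(u+\sigma U)|\le CAe^{-J^2\sigma^2/4},\qquad|E\dot g_\zeta(U)|\le Ce^{-J^2/4}.$$

*Proof.* Take a nonzero real Schwartz function $\psi_0$ whose Fourier transform vanishes on $[-1,1]$. Let $\psi(u)=\psi_0(M(u-1/2))$. As $M\to\infty$, $N(\psi)$ has order $M^{-1/2}$, while $\sup_{u\in[0,1]}\sum_{j\ne0}|\psi(u+j)|=O(M^{-2})$. Fix $M\ge1$ so that this supremum is at most $N(\psi)/2$. A small $c_0$ gives the first bound.

On each cell $[j/J,(j+1)/J]$, the $L_2$ distance of $g_\zeta$ from linear functions is at least $AJ^{-1/2}N(\psi)/2$. By Taylor's formula, this distance is at most $J^{-2}$ times the norm of $\ddot g_\zeta$ on the cell. Summing squares gives the next two bounds.

Since $\hat\psi$ vanishes on $[-1,1]$, Fourier inversion gives
$$(1+u^2)|E\psi(u+tU)|\le C\big\|(1-\partial_\omega^2)(\hat\psi e^{-t^2\omega^2/2})\big\|_1\le C(1+t^4)e^{-t^2/2}.$$
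Sum over integer translates with $t=J\sigma$. The same argument for $\dot\psi$ gives the last bound. ∎

The next lemma uses a Gaussian decomposition known in lattice cryptography [3].

**Lemma 5.** *Let $p\le n$, let $\mathbf W$ have rows $W_i^T$, and suppose $9nb^2\sigma_0^2\le1$. Let $\tilde v=v+N(0,\sigma_0^2I)$, with independent noise. From $(\mathbf W,\tilde v)$ one can generate, in polynomial time, a vector whose law given $(\mathbf W,v)$ is $N(b\mathbf Wv,I_n)$, except for a set of $\mathbf W$ of probability at most $e^{-n/2}$.*

*Proof.* If $\|\mathbf W\|\le3\sqrt n$, output $b\mathbf W\tilde v+N(0,I_n-b^2\sigma_0^2\mathbf W\mathbf W^T)$. ∎

Put $b_\tau=\min(\tau,1-\tau)/2$. Fix a distribution function $\Psi_0$ with $\Psi_0(0)=\tau$ and a trapezoidal density equal to $b_\tau$ on $[-1,1]$.

**Lemma 6.** *There is $c_1>0$ such that, for $0<\eta\le1/8$, one can construct distribution functions $\Psi_{\vartheta,q}$, $\vartheta,q\in\mathbb R$, with the following properties.*

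*(i) The $\tau$-quantile is $\eta\cos\vartheta+q$, and the density there is $b_\tau$. The densities are bounded and Lipschitz, with constants depending only on $\tau$.*

*(ii) If $|q|\le c_1\eta^2$ and $\Theta$ is uniform on $[0,2\pi)$, then $E\Psi_{\Theta,q}(t)=E\Psi_0(t-\eta\cos\Theta)$ for all $t$.*

*(iii) The laws are $C$-Lipschitz in $\vartheta$ in total variation and can be sampled efficiently.*

*Proof.* For $|q|>c_1\eta^2$, use $\Psi_0(t-\eta\cos\vartheta-q)$. Otherwise, fix a $C^2$ piecewise polynomial $\chi$ that is supported in $[-1/2,1/2]$ and equals one on $[-1/4,1/4]$. Define
$$B_\vartheta(t)=1-\frac{(t-q-\eta\cos\vartheta)^2}{(t-q)^2+\eta^2/2},\qquad\Psi_{\vartheta,q}(t)=\Psi_0(t-\eta\cos\vartheta)-b_\tau q\,\chi(t)B_\vartheta(t).$$
As a function of $(t-q)/\eta$ and $\vartheta$, $B_\vartheta$ is bounded and has bounded derivatives. Thus $|(\chi B_\vartheta)'|\le C/\eta$ and $|(\chi B_\vartheta)''|\le C/\eta^2$, with absolute constants. For small $c_1$, the density perturbation is 1-Lipschitz and at most $b_\tau/2$. It is supported where the unperturbed density equals $b_\tau$. So $\Psi_{\vartheta,q}$ is a distribution function.

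At $t=\eta\cos\vartheta+q$ we have $\chi B_\vartheta=1$ and $(\chi B_\vartheta)'=0$, which gives (i). Property (ii) follows from $EB_\Theta(t)=0$. The density has bounded support and is uniformly Lipschitz in $\vartheta$. It is also at most $3/2$ times the unperturbed density, so rejection sampling applies. This proves (iii). ∎

### Proof of Theorem 2.1

Increasing $a$ up to $\sqrt{H_0/n}$ shrinks the alternative and leaves $\rho=\rho^*(a)$ unchanged. We may therefore assume $na^2\delta^2=H_0$.

*The priors.* Let $X_2,\dots,X_d$ be independent random signs, independent of $Z$, and let the other links vanish. Let $\varepsilon$ be an independent normal variable with variance 2 and $\tau$-quantile zero. After centering $Y$ and multiplying by $X_l$, we observe $F_l(Z)+N(0,2)$.

Put $s'=s-1$, $B=\lfloor(p-1)/s'\rfloor$ and $w=\delta/(70\sqrt{s'})$. Since $s\le2s'$ and $p/s\le2B$,
$$H_0\le4s'\log(eB). \tag{A.5}$$
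Choose $s'$ disjoint blocks of $B$ coordinates in $\mathbb R^{p-1}$. Independently in each block, give $v$ one nonzero entry, with uniform position and value uniform on $[w/2,w]$. Call this law $\pi$. Then $\|v\|\le\delta/70$. Set $\beta_v=(1,v)/\sqrt{1+\|v\|^2}$.

Let $J=\lceil K\rho^{-1/r}\rceil$, where $K\ge2$ is chosen below, and let $\zeta$ be uniform and independent of $v$. We compare
$$F_l=2a(Z_1+W^Tv)+g_\zeta(Z^T\beta_v) \tag{A.6}$$
with linear models. By Lemma 4 and (A.2), for large $n$ the link in (A.6) satisfies (C2) and has slope at least $a$. It has $N(m_l)\ge cK^{-r}\rho$ and is within $2^{-r}\rho$ of a linear function. It remains to make the total variation distance small.

*Removing the linear part.* Suppose first that $p\le n$. As the null, take (A.6) without $g_\zeta$. Apply Lemma 5 with $b=2a$ and $\sigma_0^{-2}=36na^2$. Up to $o(1)$, the data are then a randomization of an experiment that reveals $\tilde v$, the $Z_i$, and independent responses with laws $N(0,1)$ under the null and $N(g_\zeta(Z_i^T\beta_v),1)$ under the alternative.

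The second moment of the likelihood ratio in this experiment involves two independent draws $v,v'$ from the posterior given $\tilde v$. Let $p_v$ be the $N(v,\sigma_0^2I)$ density. The pair has density $\Omega$ with respect to $\pi\otimes\pi$, and Jensen's inequality gives
$$\Omega=\int\frac{p_vp_{v'}}{\int p_u\,\pi(du)}\le\int e^{(v-u)^T(v'-u)/\sigma_0^2}\,\pi(du)\le e^{72H_0/70^2}.$$
The last step uses that all entries of $u,v,v'$ are nonnegative. Also $E\Omega=1$.

If $p>n$, take the single null $F_l=2aZ_1$. Reduce the noise variance to one, which can only increase the distance, and put $\Omega=\exp(4na^2v^Tv')$. By (A.5), a block with matching positions contributes a factor of at most $(eB)^{1/4}$. Here $s'\le p^{2/5}$ and $B\ge p^{3/5}/2$, so $E\Omega\le\exp\{s'(eB)^{1/4}/B\}\to1$.

In both cases, therefore,
$$E\Omega\le1+o(1),\qquad\Omega\le e^{H_0/64}. \tag{A.7}$$

*The second moment.* Write $g=g_\zeta(Z^T\beta_v)$ and $g'=g_{\zeta'}(Z^T\beta_{v'})$. The mean shift is $G=g$ if $p\le n$, and $G=2aW^Tv+g$ if $p>n$. Its sub-Gaussian norm is at most $Cn^{-3/10}$. One observation therefore contributes
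$$E_Ze^{GG'}\le1+E_Z(GG')+Cn^{-6/5}.$$
By integration by parts and Lemma 4, the cross terms between linear and nonlinear parts are $o(1/n)$. In both cases it follows that
$$1+\chi^2\le\{1+o(1)\}\,E\big[\Omega\exp\{nE_Z(gg')\}\big].$$

Lagrange's identity gives $1-(\beta_v^T\beta_{v'})^2\ge\|v-v'\|^2/4$. Condition on $Z^T\beta_v$, and use Lemma 4 together with $E|\psi(JU-j)|\le C/J$. This gives $nE_Z(gg')=\sum_j\zeta_j\iota_j$, where the $\iota_j$ do not depend on $\zeta$ and
$$|\iota_j|\le Cz/J,\qquad z=nA^2e^{-J^2\|v-v'\|^2/16}.$$
Since $\log\cosh\iota\le\min(|\iota|,\iota^2)$, averaging over $\zeta$ yields
$$1+\chi^2\le\{1+o(1)\}\,E\big[\Omega\exp\{C\min(z,z^2/J)\}\big]. \tag{A.8}$$
Put $t=70\|v-v'\|/\delta$ and fix $u\in(0,1/1600]$.

*Distant pairs, $t>u$.* Since $\rho\le\varrho(1)y^{r/2}$,
$$n^2A^4/J\le K^{-1}y^{(4r+1)/2},\qquad J^2\delta^2\ge K^2x/y.$$
Moreover, $x/y\ge\frac12\min\{x,\log(e+x)\}\ge\frac12\log y$. Hence $z^2/J\le1/K$ once $K$ is large in terms of $u$. These pairs contribute at most $e^{C/K}+o(1)$ to (A.8).

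*Close pairs, $t\le u$.* On this event, at least half of the blocks have squared distance at most $2u^2w^2$. Such a block must have matching positions and values within $\sqrt2uw$, which has probability at most $6u/B$. Thus
$$P(t\le u)\le2^{s'}(6u/B)^{s'/2}\le\{u/(eB)\}^{s'/4}.$$
The same holds for every smaller $u$. Consequently $\Lambda=s'\log(eB/t)$ satisfies
$$P(\Lambda\ge\lambda)\le e^{-\lambda/4}\quad\text{for }\lambda\ge\lambda_0=s'\log(eB/u). \tag{A.9}$$

Since $\rho\le\varrho(H_\delta)$, (A.1) gives
$$\min(z,z^2/J)\le K^{-1}H_\delta e^{-c(J\delta t)^2},\qquad J(H_0)\le J(H_\delta/H_0)^{1/4}.$$
As $s\le H_0$, the second bound implies $H_\delta\le H_0+s\log(1+\delta J)+H_\delta/4$. Therefore
$$H_\delta\le2\{H_0+s\log(1/t)+s\log(1+J\delta t)\}.$$
The function $e^{-c\xi^2}\log(1+\xi)$ is bounded on $[0,\infty)$. With (A.5), this gives $\min(z,z^2/J)\le C\Lambda/K$. By (A.5) and (A.7), $\Omega\le e^{\Lambda/16}$. For large $K$, (A.9) now bounds the contribution of close pairs by
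$$E(e^{\Lambda/8};\Lambda\ge\lambda_0)\le2e^{-\lambda_0/8}\le2u^{1/8}.$$

Choose $u$ small and then $K$ large, so that $\chi^2\le\alpha^2$ for large $n$. The total variation distance is at most $\alpha/2+o(1)$, which proves the theorem. ∎

### Proof of Theorem 2.2

Cover $(\lambda_j,\beta_j)$ at resolution $1/n$, and cover the Lipschitz function $g_j$ uniformly on $[-\log n,\log n]$. This gives
$$\log|\mathcal F|\le C\{s\log(np)+n^{3/10}\log n\}\le Cn^{2/5}.$$
Lemma 1 applies with $\epsilon_n=n^{-3/10}$, and gives $E|R|\le Cn^{-4/7}$ and $\|R\|_2\le C$. Truncating $Z^T\gamma$ at $\log n$ shows that $\|E(RZ)\|=o(n^{-1/2})$. By Lemma 2, we can choose $K_0$ so that, with probability at least $1-\alpha/4$,
$$\|\hat\theta-\theta\|\le K_0\sqrt{H_0/n}. \tag{A.10}$$
For $J\le J(1)$, Lemma 3(i) and (A.2) give
$$\|\mu-\mu_0\|^2\le CJ(1)n^{-8/7}=C\varrho(1)^2J(1)^{1/2}n^{-1/7}=o(\varrho(1)^2).$$

Condition on the first three parts. The set $\mathcal C$ lies within $\sqrt2\hat\delta$ of $\pm\hat\beta$, so a volume bound gives
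$$|\mathcal G|\le2\binom ps\{1+3\hat\delta J(\hat H)\}^s\le e^{3\hat H}.$$
Apply Lemma 3(iii) to each statistic in Step 3 with $t=C_\alpha H$, where $H=1$ or $\hat H$ as appropriate. By (A.2), $Jt\le n$ for large $n$. By (A.1) and a union bound, with probability at least $1-\alpha/4$ all these statistics satisfy
$$\tfrac14\|\mu_0\|^2-K_1\varrho(H)^2\le T\le3\|\mu_0\|^2+K_1\varrho(H)^2 \tag{A.11}$$
for a suitable $K_1$. On this event, a linear link is declared linear.

Now let $N(m_l)\ge K\rho^*(a)$ and $a(m_l)\ge a$, and assume (A.10) and (A.11). There are two cases.

Suppose that $\rho^*(a)=\varrho(1)y^{r/2}$. For $\gamma=\hat\beta$, (A.10) gives $\sigma\le K_0\delta$. Take
$$J'=J(1)/(K_0\sqrt y)=\rho^*(a)^{-1/r}/K_0.$$
Then $\sigma^2J'^2\le x/y\le\log(e+x)$. By (A.2), $J'$ grows polynomially and $x\le n$, so $\sigma\to0$. Since $e+x\le Cy^2\le Cy^r$, Lemma 3(ii) gives, for large $K$,
$$\|\mu_0\|^2\ge c(K^2/e-CK_0^{2r})\varrho(1)^2.$$
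The first test in Step 3 therefore rejects when $K$ is large.

Suppose instead that $\rho^*(a)=\varrho(H_\delta)$. By (A.10), $\beta_l\in\mathcal C$. Also $\hat\delta\le2K_0\delta$: this is trivial if $2K_0\delta\ge1$, and otherwise $\|\hat\theta\|\ge a/2$. Hence $\hat H\le2K_0H_\delta$ and $\varrho(\hat H)^2\le2K_0\rho^*(a)^2$. Some $\gamma\in\mathcal G$ has $\sigma\le1/J(\hat H)$. Lemma 3(ii) with $J'=J(\hat H)$ gives
$$\|\mu_0\|^2\ge(cK^2/K_0-C)\varrho(\hat H)^2,$$
so the second test rejects when $K$ is large.

The two error probabilities sum to at most $3\alpha/4+o(1)$. ∎

### Proof of Theorem 3.1

If $\rho^\sharp\ge\eta$, the alternative is empty, so assume $\rho^\sharp<\eta$. In Step 0, minimize the check loss over $\sum_j(b_j+\theta_j^TZ)X_j$ with $|b_j|,\|\theta_j\|\le L$. This convex problem can be solved to accuracy $n^{-2}$ in polynomial time. Round the coefficients toward zero on the grid $n^{-3}\mathbb Z$. With probability tending to one, the result minimizes the average loss over the grid up to $1/n$.

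The grid has log-cardinality $O(p\log n)$. Lemma 1 therefore applies with
$$\epsilon_n=\eta+n^{-3/10},\qquad h=\eta\log^2n+n^{-2/7}.$$
Each $D_j$ is a linear function of $Z$ plus a function bounded by $\eta$. Hence $\|D_j\|_4\le C(\|D_j\|_2+\eta)\le Ch$, and so $\|E(RZ)\|\le\|R\|_2\le Ch^2$.

Put $\bar\rho=\rho^\sharp\log^{5r}n$ and $J=\bar\rho^{-1/r}$, so that $J\to\infty$ and $J\le J(1)$. Compute $\hat\beta$ as in Step 2, and reject if $T(\hat\beta,J)>\bar\rho^2$. This requires only one-dimensional integration.

Lemma 3(i) gives $\|\mu-\mu_0\|\le Ch^2=o(\bar\rho)$. With $t=\log n$, the last term in Lemma 3(iii) is $o(\bar\rho^2)$. The type I error therefore tends to zero. Under the alternative, Lemma 2 gives
$$\sigma=O_P\{(\sqrt{p/n}+h^2)/a\}=O_P\{(\rho^\sharp)^{1/r}\log^4n\}=o_P(1/J).$$
Lemma 3(ii) with $J'=J$ then gives $\|\mu_0\|^2\ge c\bar\rho^2\log^2n$ with probability tending to one. The type II error also tends to zero. ∎

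### Proof of Theorem 3.2

Put $\delta_1=\min\{\eta^2/a,\eta^{1/r}\}$ and $\delta_2=\min\{\sqrt{p/n}/a,\eta^{1/r}\}$. Then
$$\min\{\rho^\sharp,\eta\}=\max\{\varrho(1),\eta^2,\delta_1^r,\delta_2^r\}.$$
We work along $n=k^M$, with $M$ so large that $k=o(p)$, $k^r\eta\to0$ and $k^{2r}=o(n^\kappa)$. It suffices to show that the risk is at least $1-o(1)$ at $n^{-\kappa}$ times each of the four terms.

For $\varrho(1)$, apply Theorem 2.1 with slope 1. There $x\le1$, so $\varrho(1)\le\rho^*(1)\le2^{r/2}\eta$, and the links used belong to the present class.

For each remaining term, we construct a random alternative that is indistinguishable in polynomial time from a null model or a mixture of null models. As before, $X_2,\dots,X_d$ are independent signs, independent of $Z$. Unspecified links are zero.

Two facts are used repeatedly. First, $N(\cos(\omega\,\cdot))\ge c$ for $\omega\ge1$, and a cosine contributes nothing to $E\dot m(U)$. Second, every simulation below is $C$-Lipschitz in total variation in each input phase. The phase noise in (H) thus changes its output law by $O(1/n)$, and we may ignore this noise when describing that law.

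*The terms $\eta^2$ and $\delta_1^r$.* Let $w$ and $w'$ be independent uniform unit vectors supported on coordinates $2,\dots,k+1$ and $k+2,\dots,2k+1$, respectively. Put $\vartheta_1=kZ_1+kZ^Tw$ and $\vartheta_2=JZ_1+kZ^Tw'$, where $J=k^2/\delta_1$. Generate
$$Y=X_l(aZ_1+A\cos\vartheta_2)+\xi,\qquad\xi\mid X,Z\sim\Psi_{\vartheta_1,q}, \tag{A.12}$$
with one of the following choices:

- (a) $A=0$ and $q=k^{-1}\eta^2X_l\cos Z_1$;
- (b) $A=(2J)^{-r}$ and $q=aX_lZ^Tv$, where $v=\delta_1w'/k$.

By Lemma 6(i), this is model (1.1), and (C3) and (C4) hold with $\Gamma=b_\tau I$. Its first component has $\beta_1=(e_1+w)/\sqrt2$ and $m_1(u)=\eta\cos(\sqrt2ku)$.

In case (a), $\beta_l=e_1$ and $m_l(u)=au+k^{-1}\eta^2\cos u$. In case (b), with $\varsigma=\sqrt{1+\|v\|^2}\le2$,
$$\beta_l=(e_1+v)/\varsigma,\qquad m_l(u)=a\varsigma u+A\cos(J\varsigma u). \tag{A.13}$$
All links satisfy (C2) and are within $\eta$ of linear functions. The slope of $m_l$ is at least $a$. Its nonlinearity is at least $c\eta^2/k$ in case (a) and $c\delta_1^r/k^{2r}$ in case (b), as required.

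Given a sample from (H), use $W_i^0$ as coordinates $2,\dots,k+1$ of $Z_i$, and set $\vartheta_{1i}=kZ_{i1}+\Theta_i$. Generate everything else, including $w'$, and apply (A.12). The planted case produces the alternative just described.

In the uniform case, $\vartheta_1$ is independent of the covariates. With probability tending to one, all $|q_i|\le c_1\eta^2$; in case (b) this holds because $q_i$ is normal with standard deviation at most $\eta^2/k$. By Lemma 6(ii) and (H), the alternative is thus indistinguishable from
$$Y=X_l(aZ_1+A\cos\vartheta_2)+\eta\cos\Theta+\varepsilon_0, \tag{A.14}$$
where $\Theta$ is uniform, $\varepsilon_0\sim\Psi_0$, and both are independent of everything else. The shift $q$ has disappeared.

Model (A.14) depends on $w'$ only through $\vartheta_2$. A second application of (H), on the second block of coordinates, replaces $\vartheta_2$ by an independent uniform phase $\Theta'$. The result has the law of
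$$Y=aX_lZ_1+(\varepsilon_0+\eta\cos\Theta+A\cos\Theta').$$
The error is independent of the covariates. It has $\tau$-quantile zero and density $b_\tau$ near zero. This is a null model.

*The term $\delta_2^r$.* Put $\sigma_0=\delta_2/(3\sqrt p)$, $J=5k/\delta_2$ and $A=(2J)^{-r}$. Draw $v\sim N(0,\sigma_0^2I_{p-1})$. Use the Gaussian errors of the proof of Theorem 2.1, with
$$F_l=a(Z_1+W^Tv)+A\cos\{J(Z_1+W^Tv)\}.$$
With probability tending to one, $\|v\|\le1$. The link then has the form (A.13), belongs to the class, and has nonlinearity at least $c\delta_2^r/k^r$.

Let $\tilde v=v+N(0,\sigma_0^2I)$. The vector $u=v-\tilde v/2$ is $N(0,\sigma_0^2I/2)$ and is independent of $\tilde v$. To simulate the data from a sample in (H), independently draw $\tilde v$, a radius $R_0$ distributed as $\|u\|$, and a uniformly random orthogonal matrix $O$. With probability tending to one, $R_0\ge\delta_2/5=k/J$. Extend $W_i^0$ to $\bar W_i\in\mathbb R^{p-1}$ with independent standard normal coordinates, and set
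$$W_i=O\bar W_i,\qquad u=O\big\{(k/J)w+(R_0^2-k^2/J^2)^{1/2}e_{k+1}\big\}.$$
Apart from the exceptional event, $u$ has the required law and is independent of the $W_i$ and of $\tilde v$. With $v=u+\tilde v/2$, the phase $J(Z_{i1}+W_i^Tv)$ equals $kw^TW_i^0$ plus a quantity known to the simulator. Substitute $\Theta_i$ for $kw^TW_i^0$.

Since $9na^2\sigma_0^2\le1$, Lemma 5 generates $a\mathbf Wv+N(0,I_n)$ from $\tilde v$. Add $aZ_{i1}$, the cosine term and an independent $N(0,1)$ variable, and then undo the centering and the multiplication by $X_l$.

The planted case gives the alternative. The uniform case gives a mixture of models with $F_l=a(Z_1+W^Tv)$, whose independent errors are the original Gaussian errors plus $A\cos\Theta$. The $\tau$-quantile of these errors is a constant of size at most $A$, which we absorb into $m_1$. For $\|v\|\le1$ these are null models. By (H), no polynomial-time test distinguishes the two mixtures. ∎
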